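# Error Exponents of Adaptive Quantizers for Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of a large error in estimation from adaptively quantized observations is studied. The noise is i.i.d. with a known, positive, log-concave density. Each observation is reduced to $N$ levels by an arbitrary quantizer chosen from the previous outputs. For a constant in a bounded interval, the optimal exponent of the probability of an error of at least $\varepsilon$ is shown to be the largest $N$-level Chernoff information between two values $2\varepsilon$ apart. Not knowing where to place the quantizer therefore costs nothing in the exponent. For a slow Wiener process with bounded drift, estimated at a prescribed time, the exact logarithmic asymptotics of the minimax exponential moment of the error are obtained, and the error exponent is bounded within a factor of two. With one bit and Gaussian, Laplacian or logistic noise these bounds coincide, and a delta modulator with a sliding window estimator approaches the optimal exponent at all times after the first window. The tracking results follow from a finite-sample theorem on linear functionals of bounded, slowly varying signals.

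## I. Introduction

Sensors that deliver a few bits per measurement are used in monitoring and control, where a rare large error can matter more than the typical one. A designer then needs the smallest attainable probability that the error exceeds a given tolerance, and a quantizer that attains it.

Most of the existing theory concerns the mean squared error (MSE). Feedback of the quantizer offset was analyzed through the Cramér–Rao bound in [2], and recursive rules for placing a binary threshold were given in [3]. Farias and Brossier [1] treated several bits and three parameter models: a constant, a Wiener process and a Wiener process with drift. In each case they expressed the asymptotic MSE of a recursive estimator through the Fisher information $I_q$ of the quantizer. For a constant, one bit and a class of symmetric log-concave densities, Kipnis and Duchi [4] showed that the best asymptotic MSE is that of the sample median, and that one round of adaptation attains it.

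Less is known about error probabilities. In [5], the number of one-bit measurements needed for a given accuracy and confidence is found up to constant factors under moment conditions. In [6], sharp limits are given for binary and ordinal responses in the local regime of small tolerance, where the Fisher information is still the governing quantity.

A fixed tolerance raises a different difficulty. To test two given values, it is optimal to repeat the likelihood ratio quantizer of largest Chernoff information [7], [8]. In estimation, the two values that will be confused are not known. A pilot stage of $o(n)$ samples does not help, since it fails with a probability that is not exponentially small in $n$. In related problems this obstacle is real: oracle exponents are unattainable in several bandit identification tasks [9], and three messages are harder than two on the binary symmetric channel with feedback [10].

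It is shown here that log-concave noise removes the obstacle. The following results are obtained for positive log-concave densities.

- *An equivalent additive noise.* Two coupled gradient recursions estimate a linear functional of a bounded, slowly varying signal. The error obeys the exponential moment bound of a sum of independent errors, with a cumulant function determined by the best $N$-level Bhattacharyya distance (Theorem 1). A corresponding lower bound holds for all feedback schemes (Theorem 2).
- *Exact limits for the three models of [1].* For every $N$, the error exponent is found for a bounded constant (Theorem 3). For a slow Wiener process with bounded drift, the growth rate of the optimal exponential moment at a prescribed time is found (Theorem 4).
- *Optimality of delta modulation.* For one bit and a class of densities containing the Gaussian, Laplacian and logistic ones, the error exponent is found in all three models. It is approached by a modulator that depends neither on the density nor on the tolerance (Theorem 5).

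For tracking outside this one-bit class, the error exponent is determined in general only within a factor of two.

Several ideas come from earlier work. With continuous measurements, the attainability of two-point bounds for a location parameter goes back to Huber [11] and Sievers [12]. For linear functionals, the reduction to a hardest pair of signals was developed in [13]–[15], and the use of exponential moments and affinities follows [15]. The deterministic bound on the recursions is Zinkevich's [16], and regret bounds were converted into confidence sets in [17]. The new steps are to steer the quantizer by two oppositely biased trackers, and to prove that the optimized divergence is convex in the shift. This convexity is what makes the upper and lower bounds meet.

Section II states the problem and Section III presents the general algorithm. Section IV gives the lower bounds and the choice of weights. The three models are treated in Section V, and conclusions are drawn in Section VI.

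## II. Problem statement

A scalar signal $X_k$ is observed through $Y_k=X_k+V_k$. The $V_k$ are i.i.d. and independent of the signal, with density $f$ and distribution function $F$. The signal model is

$$X_k=X_{k-1}+h(u_k+\sigma\xi_k),\qquad |u_k|\le u,\quad |X_0|\le A. \tag{1}$$

The $\xi_k$ are independent standard Gaussian variables, while $X_0$ and the $u_k$ are deterministic and unknown. The constants $A,u,\sigma$ and the speed $h>0$ are known. The signal is a *constant* if $u=\sigma=0$, a *Wiener process* if $u=0<\sigma$, and a *Wiener process with drift* if $u>0$. The parameter $\sigma_w$ of [1] is $h\sigma$.

*Assumption (on the noise):*

**A1.** The density $f$ is known, positive on $\mathbb R$ and log-concave.

Symmetry is not required. Every generalized Gaussian density with shape parameter at least 1 is included. A1 is in force throughout, except in Proposition 1(b).

A *quantizer* is a measurable map $Q:\mathbb R\to\{1,\dots,N\}$, with $N\ge2$. It is a *threshold quantizer* if its cells are $N$ intervals of positive length. A *scheme* chooses $Q_k$ from $i_1,\dots,i_{k-1}$, receives $i_k=Q_k(Y_k)$, and forms an estimate $\hat X_n$ from $i^n=(i_1,\dots,i_n)$. With $P_Q(i|x)=\mathbb P(Q(x+V_1)=i)$, the law of the outputs for a path $\mathbf x=(x_1,\dots,x_n)$ is

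$$P_{\mathbf x}(i^n)=\prod_{k=1}^n P_{Q_k}(i_k|x_k).$$

Two criteria are used, the outage probability and the exponential moment:

$$\mathcal P_n(\varepsilon)=\inf\sup\mathbb P\big(|\hat X_n-X_n|\ge\varepsilon\big),\qquad 
\mathcal E_n(\lambda)=\inf\sup\mathbb E\,e^{\lambda|\hat X_n-X_n|}.$$

The supremum is over $X_0$ and $(u_k)$. The infimum is over all schemes, which may depend on $n$ and on $\varepsilon$ or $\lambda$. The lower bounds below control the sum of two risks uniformly over schemes, so they also hold for randomized schemes, by conditioning on the randomization.

The results are expressed through

$$Z_s(Q,d)=\sum_i P_Q(i|-d)^sP_Q(i|d)^{1-s},\qquad C_s(d)=\sup_Q\,[-\log Z_s(Q,d)],$$

where cells of measure zero are omitted and logarithms are natural. Set

$$B(d)=C_{1/2}(d),\qquad C(d)=\sup_{0<s<1}C_s(d),\qquad \Lambda(\mu)=\sup_d\,[\mu d-B(d)]. \tag{2}$$

By translation, $B(d)$ and $C(d)$ are the largest $N$-level Bhattacharyya distance and Chernoff information between any two values $x-d$ and $x+d$.

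## III. General algorithm

### A. Static quantizers

Two consequences of A1 will be used. First, the ratio $f(y-d)/f(y+d)$ is monotone in $y$. Second, marginals of log-concave functions are log-concave [18]. Hence $\log\mathbb P(a<x+V_1\le b)$ is jointly concave in $(a,b,x)$, also when one endpoint is fixed at infinity.

**Lemma 1.** *For $0<s<1$ and $d\ne0$, the suprema defining $C_s(d)$ and $C(d)$ are attained by threshold quantizers. The function $C_s$ is finite and convex on $\mathbb R$. The functions $B$ and $C$ are even and convex, vanish only at $0$, and satisfy $B\le C\le2B$.*

*Proof.* Given $Q$, let $r_i=P_Q(i|d)/P_Q(i|-d)$ and

$$\phi_i(y)=s\,r_i^{1-s}f(y+d)+(1-s)\,r_i^{-s}f(y-d).$$

Then $Z_s(Q,d)=\int\phi_{Q(y)}(y)\,dy$. Let $Q'(y)$ be the smallest index minimizing $\phi_i(y)$. Each $\phi_i(y)/f(y+d)$ is affine in the monotone likelihood ratio, so the cells of $Q'$ are intervals. The arithmetic–geometric mean inequality gives

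$$Z_s(Q',d)\le\int\phi_{Q'(y)}(y)\,dy\le Z_s(Q,d).$$

Ordered thresholds in $[-\infty,\infty]$ form a compact set. The quantity $Z_s$ is jointly continuous in the thresholds and in $s\in[0,1]$. It equals 1 for $s\in\{0,1\}$, and it is less than 1 for a threshold quantizer when $0<s<1$ and $d\neq0$. Both suprema are therefore attained and positive. By Hölder's inequality, splitting a cell does not increase $Z_s$, so the optimum may be taken to have $N$ nondegenerate cells. The same inequality gives $Z_s\ge\int f(y+d)^sf(y-d)^{1-s}dy>0$, so $C_s$ is finite.

For convexity, write $w_i(\tau,d)$ for the $i$th term of $Z_s$ with thresholds $\tau$. Let $d=td_0+(1-t)d_1$ with $0<t<1$. Let $\tau$ be optimal at $d$, and define a positive probability vector $q$ by $w_i(\tau,d)=e^{-C_s(d)}q_i$.

For $j=0,1$ there are thresholds $\tau^j$ for which $w_i(\tau^j,d_j)/q_i$ does not depend on $i$. To see this, maximize the smallest of these ratios over the compact set of thresholds. The maximum is positive, so all cells of a maximizer are nondegenerate. Choose a maximizer with the fewest cells attaining the minimum. If the ratios were not all equal, a minimal cell would be adjacent to a nonminimal one. Enlarging the former slightly would raise the minimum or reduce the number of minimal cells, a contradiction.

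Thus $w_i(\tau^j,d_j)=z_jq_i$, and summing over $i$ gives $z_j\ge e^{-C_s(d_j)}$. By joint log-concavity, the thresholds $\bar\tau=t\tau^0+(1-t)\tau^1$ satisfy

$$w_i(\bar\tau,d)\ge z_0^tz_1^{1-t}q_i\quad\text{for all }i.$$

Take the first $i$ with $\bar\tau_i\le\tau_i$, where $\bar\tau_N=\tau_N=\infty$. The $i$th cell of $\bar\tau$ is contained in the $i$th cell of $\tau$, so $w_i(\bar\tau,d)\le e^{-C_s(d)}q_i$. It follows that $C_s(d)\le tC_s(d_0)+(1-t)C_s(d_1)$.

Finally, $C_s(-d)=C_{1-s}(d)$ gives evenness, and $C$ is a supremum of convex functions. The function $s\mapsto-\log Z_s$ is concave and vanishes at 0 and 1, which gives $C\le2B$. ∎

### B. Update rule

Let $\Pi_M$ denote projection on $[-M,M]$. Let $\mathcal S(M,D)$ be the set of paths with $\max_k|x_k|\le M$ and $\sum_k|x_{k+1}-x_k|\le D$. The next lemma is the bound of [16], and its short proof is recalled.

**Lemma 2.** *Let $g_1,\dots,g_n$ be differentiable concave functions, and let $a_1=0$ and $a_{k+1}=\Pi_M[a_k+\gamma g_k'(a_k)]$. Suppose $|g_k'(a_k)|\le G$ and $\gamma=G^{-1}\sqrt{(M^2+4MD)/n}$. Then for every $\mathbf x\in\mathcal S(M,D)$,*

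$$\sum_k g_k(x_k)\le\sum_k g_k(a_k)+G\sqrt{n(M^2+4MD)}.$$

*Proof.* Concavity and the contraction property of $\Pi_M$ give

$$g_k(x_k)-g_k(a_k)\le g_k'(a_k)(x_k-a_k)\le\frac{(a_k-x_k)^2-(a_{k+1}-x_k)^2}{2\gamma}+\frac{\gamma G^2}2 .$$

Also $(a_{k+1}-x_{k+1})^2-(a_{k+1}-x_k)^2\le4M|x_{k+1}-x_k|$. The sum is thus at most $(M^2+4MD)/(2\gamma)+n\gamma G^2/2$. ∎

Fix $M,\delta>0$. By continuity and compactness there is a finite table of threshold quantizers $Q[d]$, $|d|\le M$, such that

$$Z_{1/2}(Q[d],d)\le e^{\delta-B(d)}. \tag{3}$$

Let $\bar\eta<\infty$ bound $|\partial_x\log P_Q(i|x)|$ over this table, all $i$ and $|x|\le M$.

Given weights $\mu_1,\dots,\mu_n$, the aim is to estimate $\langle\mu,\mathbf x\rangle=\sum_k\mu_kx_k$. The algorithm keeps two trackers $a_k^+$ and $a_k^-$, both starting at 0. Their midpoint is the offset, and their separation selects the quantizer:

$$b_k=\frac{a_k^++a_k^-}2,\qquad d_k=\frac{a_k^+-a_k^-}2,\qquad i_k=Q[d_k](Y_k-b_k).$$

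With $\ell_k(x)=\log P_{Q[d_k]}(i_k|x-b_k)$, the updates and the estimate are

$$a_{k+1}^\pm=\Pi_M\big[a_k^\pm+\gamma\big(\ell_k'(a_k^\pm)\pm\mu_k\big)\big], \tag{4}$$

$$T=\sum_{k=1}^n\Big[\mu_kb_k+\tfrac12\big(\ell_k(a_k^+)-\ell_k(a_k^-)\big)\Big]. \tag{5}$$

The gain $\gamma$ is that of Lemma 2 with $G=\bar\eta+\max_k|\mu_k|$. Each recursion in (4) is a score update of the type used in [1], with an added bias. The state consists of three real numbers.

### C. Equivalent additive noise

**Theorem 1.** *For every $\mathbf x\in\mathcal S(M,D)$ and both signs, the scheme (4)–(5) satisfies*

$$\log\mathbb E_{\mathbf x}\,e^{\pm(\langle\mu,\mathbf x\rangle-T)}\le\sum_{k=1}^n\Lambda(\mu_k)+R_n,\qquad R_n=\delta n+G\sqrt{n(M^2+4MD)}.$$

The first term is what the linear estimate $\sum_k\mu_kY_k$ would give without quantization if the noise had cumulant generating function $\Lambda$. For fixed $M$, bounded weights and $D=o(n)$, the remainder is $(\delta+o(1))n$.

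*Proof.* Fix an output sequence and put $W^\pm=\sum_k[\ell_k(a_k^\pm)\pm\mu_ka_k^\pm]$, so that $T=(W^+-W^-)/2$. Apply Lemma 2 to the concave functions $\ell_k(x)\pm\mu_kx$:

$$\log P_{\mathbf x}(i^n)\pm\langle\mu,\mathbf x\rangle\le W^\pm+R_n-\delta n .$$

Since $W^\pm\mp T=(W^++W^-)/2$, it follows that

$$P_{\mathbf x}(i^n)\,e^{\pm(\langle\mu,\mathbf x\rangle-T)}\le e^{R_n-\delta n}\prod_{k=1}^n e^{\mu_kd_k}\sqrt{P_{Q[d_k]}(i_k|d_k)\,P_{Q[d_k]}(i_k|-d_k)} .$$

The value $d_k$ depends only on earlier outputs. By (3), the sum of the $k$th factor over $i_k$ is at most $e^{\delta+\mu_kd_k-B(d_k)}\le e^{\delta+\Lambda(\mu_k)}$, whatever those outputs are. Summing over $i_n$, then $i_{n-1}$, and so on, proves the claim. ∎

## IV. Lower bounds and choice of the weights

In this section the signal has the more general form

$$\mathbf X=\theta+\mathbf S\xi,\qquad\theta\in\Theta, \tag{6}$$

where $\xi$ is a standard Gaussian vector and $\mathbf S$ is a known matrix. The set $\Theta\subset\mathbb R^n$ is compact and convex, with $\Theta=-\Theta$. Model (1) corresponds to $\theta_k=X_0+h\sum_{j\le k}u_j$ and $(\mathbf S\xi)_k=h\sigma\sum_{j\le k}\xi_j$.

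Both lower bounds use the same pair of descriptions. Fix $\theta\in\Theta$ and a vector $w$, and put $\mathbf d=\theta+\mathbf Sw$. Under the parameter $\pm\theta$, the substitution $\xi=\zeta\pm w$ gives $\mathbf X=\mathbf S\zeta\pm\mathbf d$. With $\varphi$ the standard Gaussian density, the pair $(\zeta,i^n)$ then has density

$$p^\pm(\zeta,i^n)=\varphi(\zeta\pm w)\,P_{\mathbf S\zeta\pm\mathbf d}(i^n). \tag{7}$$

### A. Exponential moments

For $c\in\mathbb R^n$, define the value of a concave program by

$$\Psi=\max_{\theta\in\Theta,\,w}\Big[\langle c,\mathbf d\rangle-\tfrac12\|w\|^2-\sum_kB(d_k)\Big], \tag{8}$$

and let $(\theta^\star,w^\star)$ be a maximizer, with path $\mathbf d^\star$.

**Theorem 2.** *Under (6), every scheme and every statistic $T$ satisfy*

$$\sup_\theta\mathbb E_\theta\,e^{|T-\langle c,\mathbf X\rangle|}\ge e^\Psi .$$

*Conversely, there are subgradients $\mu_k\in\partial B(d_k^\star)$ for which the scheme (4)–(5) satisfies*

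$$\sup_\theta\mathbb E_\theta\Big[e^{|T-\langle c,\mathbf X\rangle|}\,\mathbf 1\{\mathbf X\in\mathcal S(M,D)\}\Big]\le2e^{\Psi+R_n}.$$

*Proof.* By the Cauchy–Schwarz inequality,

$$\Big(\mathbb E_\theta e^{\langle c,\mathbf X\rangle-T}\;\mathbb E_{-\theta}e^{T-\langle c,\mathbf X\rangle}\Big)^{1/2}\ge e^{\langle c,\mathbf d\rangle}\int\sum_{i^n}\sqrt{p^+p^-}\,d\zeta .$$

For each $\zeta$, summing backwards over the outputs gives a factor of at least $e^{-B(d_k)}$ at step $k$, whichever quantizer is used. The Gaussian factor integrates to $e^{-\|w\|^2/2}$. This proves the first claim.

The function $B$ is finite and convex by Lemma 1. The optimality condition for (8) therefore provides $\mu_k\in\partial B(d_k^\star)$ such that $(\theta^\star,w^\star)$ maximizes $\langle c-\mu,\theta+\mathbf Sw\rangle-\|w\|^2/2$. As $\Lambda(\mu_k)=\mu_kd_k^\star-B(d_k^\star)$,

$$\Psi=\max_{\theta\in\Theta}\langle c-\mu,\theta\rangle+\tfrac12\|\mathbf S^{\mathsf T}(c-\mu)\|^2+\sum_k\Lambda(\mu_k).$$

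The first two terms together bound $\log\mathbb E_\theta e^{\pm\langle c-\mu,\mathbf X\rangle}$. Write the error as $\langle c-\mu,\mathbf X\rangle+(\langle\mu,\mathbf X\rangle-T)$, apply Theorem 1 conditionally on $\mathbf X$, and add the two signs. ∎

### B. Outage probability

The next lemma adapts the usual change of measure for Chernoff's bound to a random path and adaptive quantizers.

**Lemma 3.** *Suppose $|d_k|\le d_n=\varepsilon$ for all $k$, and at most $m$ of the $d_k$ are nonzero. For each $\delta>0$ there is $K=K(f,N,\varepsilon,\delta)$ such that, for every scheme, the outage probabilities under $\theta$ and $-\theta$ sum to at least*

$$\tfrac12\exp\Big(-\tfrac12\|w\|^2-\sum_kC(d_k)-\delta m-2\sqrt{\|w\|^2+Km}\Big).$$

*For a particular scheme, $C(d_k)$ may be replaced by any smaller constant that always bounds the Chernoff information between the laws $P_k^\pm=P_{Q_k}(\cdot|(\mathbf S\zeta)_k\pm d_k)$.*

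*Proof.* Fix $\zeta$ and the past outputs. If $d_k=0$, put $q_k=P_k^+=P_k^-$. Otherwise, there is a law $q\propto(P_k^-)^s(P_k^+)^{1-s}$ whose relative entropies to $P_k^+$ and $P_k^-$ both equal their Chernoff information [19, Sec. 11.9]. This value is at most $C(d_k)\le C(\varepsilon)$. Obtain $q_k$ by deleting the symbols with $q(i)<\alpha$ and renormalizing. For small $\alpha=\alpha(f,N,\varepsilon,\delta)$,

$$\mathrm{KL}(q_k\|P_k^\pm)\le\frac{C(d_k)+N\alpha\log(1/\alpha)}{1-N\alpha}-\log(1-N\alpha)\le C(d_k)+\delta .$$

Moreover $q(i)\log(1/P_k^\pm(i))\le C(\varepsilon)+\log N$ for each $i$. Hence $\log^2(q_k/P_k^\pm)\le K$ on the support of $q_k$, for a constant $K$ as stated.

Let $\mathbb Q$ be the law under which $\zeta$ is standard Gaussian and $i_k$ is drawn from $q_k$. Its log-likelihood ratios to (7) are

$$\tfrac12\|w\|^2\pm\langle w,\zeta\rangle+\sum_k\log\frac{q_k(i_k)}{P_k^\pm(i_k)} .$$

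Each is at most $E=\|w\|^2/2+\sum_kC(d_k)+\delta m$ plus a sum of martingale differences with total variance at most $\|w\|^2+Km$. By Chebyshev's inequality, both are at most $E+2\sqrt{\|w\|^2+Km}$ on an event of $\mathbb Q$-probability at least $1/2$.

The part of this event where $\hat X_n\le(\mathbf S\zeta)_n$ is an outage under $p^+$, and the rest is an outage under $p^-$. Changing measure on each part proves the bound. Only an upper bound on the Chernoff information was used, which gives the last assertion. ∎

## V. Results

### A. Constant $X_k$

**Theorem 3.** *Let $u=\sigma=0$ and $0<\varepsilon\le A$. Under A1, for every $N\ge2$,*

$$\lim_{n\to\infty}-\frac1n\log\mathcal P_n(\varepsilon)=C(\varepsilon).$$

*A fixed threshold quantizer with the offset recursion (9) below has outage probability at most $\exp\big(-nC(\varepsilon)+A\sqrt n\max_i|\eta_i|\big)$ for every $n$.*

*Proof.* Lemma 3 with $d_k=\varepsilon$ and $w=0$ shows that the exponent is at most $C(\varepsilon)$.

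For the other direction, let $(Q,s)$ attain $C(\varepsilon)$. Define the concave functions

$$g(i,z)=s\log P_Q(i|z-\varepsilon)+(1-s)\log P_Q(i|z+\varepsilon)$$

and the output levels $\eta_i=\partial_zg(i,0)$. Starting from $b_1=0$, use

$$i_k=Q(Y_k-b_k),\qquad b_{k+1}=\Pi_A[b_k+\gamma\eta_{i_k}],\qquad\gamma=\frac{A}{\sqrt n\max_i|\eta_i|}. \tag{9}$$

Let $\ell(x)=\sum_k\log P_Q(i_k|x-b_k)$ be the log-likelihood, and let $R=A\sqrt n\max_i|\eta_i|$. Lemma 2 with $D=0$ gives, for every output sequence and every $|z|\le A$,

$$s\,\ell(z-\varepsilon)+(1-s)\,\ell(z+\varepsilon)\le\sum_kg(i_k,0)+R. \tag{10}$$

As in [11], [12], the estimate balances the likelihoods at distance $\varepsilon$ on either side. Precisely, $\hat X_n$ maximizes the concave function $z\mapsto\int_{z-\varepsilon}^{z+\varepsilon}\ell$ on $[-A,A]$.

Let $x\in[-A,A]$ be the true value. If $x\ge\hat X_n+\varepsilon$, the derivative of this function at $z=x-\varepsilon\in[\hat X_n,A)$ is nonpositive, that is, $\ell(x)\le\ell(x-2\varepsilon)$. So $\ell(x)$ is at most the left side of (10). The same holds with $z=x+\varepsilon$ if $x\le\hat X_n-\varepsilon$. The outage probability is therefore at most

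$$e^R\sum_{i^n}\prod_ke^{g(i_k,0)}=e^RZ_s(Q,\varepsilon)^n=e^{R-nC(\varepsilon)}.\qquad∎$$

Recursion (9) has the structure proposed in [1]. It differs in its levels, in its gain of order $n^{-1/2}$, and in that the last offset is not the estimate.

### B. Wiener process with or without drift

Let $u+\sigma>0$ and define

$$H(p)=u|p|+\tfrac12\sigma^2p^2,\qquad\text{so that}\qquad\mathbb E\,e^{p(X_k-X_{k-1})/h}\le e^{H(p)}.$$

Inverses are taken on $[0,\infty)$. For an even convex function $\Gamma$ vanishing only at 0, put

$$J_\Gamma(\varepsilon)=\int_0^\varepsilon H^{-1}(\Gamma(r))\,dr .$$

The integrand is $\sqrt{2\Gamma(r)}/\sigma$ when $u=0$, and $\Gamma(r)/u$ when $\sigma=0$. The formula for the integral of an inverse function gives

$$\int_0^\lambda\Gamma^{-1}(H(p))\,dp=\lambda\varepsilon-J_\Gamma(\varepsilon)\quad\text{when }H(\lambda)=\Gamma(\varepsilon). \tag{11}$$

**Theorem 4.** *Assume A1, $N\ge2$ and $u+\sigma>0$. Let $h\to0$ with $nh\to\infty$. Then for all $\lambda,\varepsilon>0$,*

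$$\lim h\log\mathcal E_n(\lambda/h)=\int_0^\lambda B^{-1}(H(p))\,dp, \tag{12}$$

$$J_B(\varepsilon)\le\liminf\,[-h\log\mathcal P_n(\varepsilon)]\le\limsup\,[-h\log\mathcal P_n(\varepsilon)]\le J_C(\varepsilon)\le2J_B(\varepsilon). \tag{13}$$

The signal is unbounded, so it is first located roughly by the delta modulator

$$i_k=\operatorname{sign}(Y_k-b_k),\qquad b_{k+1}=b_k+\gamma i_k,\qquad b_1=0, \tag{14}$$

with $\operatorname{sign}(0)=1$. Its error is denoted by $e_k=X_k-b_k$.

**Lemma 4.** *Suppose $H(\kappa h/\gamma)\le\kappa-2$, and let $z\ge A$ satisfy $\mathbb P(|V_1|\ge z)\le e^{-2\kappa}$. Then $\mathbb E\exp(\kappa|e_k|/\gamma)\le4\exp(2\kappa+\kappa z/\gamma)$ for all $k$.*

*Proof.* Let $y_k=\mathbb E\exp(\kappa e_k/\gamma)$. If $e_k>z$, the conditional mean of $\exp(-\kappa i_k)$ is at most $2e^{-\kappa}$. If $e_k\le z$, then $\kappa e_k/\gamma-\kappa i_k\le\kappa z/\gamma+\kappa$. The next signal increment contributes a factor of at most $e^{\kappa-2}$. Thus

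$$y_{k+1}\le\tfrac12y_k+\exp(2\kappa+\kappa z/\gamma),\qquad y_1\le\exp(\kappa+\kappa A/\gamma).$$

By induction $y_k\le2\exp(2\kappa+\kappa z/\gamma)$. The same bound holds for $-e_k$. ∎

*Proof of Theorem 4.* Fix an integer $L$. Constants may depend on $L$ and the fixed parameters, but not on $h$ or $n$.

*1) Lower bounds on the risks.* Let $\Gamma$ be $B$ or $C$. For $j=1,\dots,L$ set

$$\pi_j=H^{-1}(\Gamma(j\varepsilon/L)),\quad v_j=u+\sigma^2\pi_j,\quad m_j=\Big\lceil\frac{\varepsilon}{Lhv_j}\Big\rceil,\quad\alpha_j=\frac{\varepsilon}{Lhv_jm_j}\le1 .$$

Divide the last $m=\sum_jm_j=O(1/h)$ instants into consecutive stages of lengths $m_j$. In stage $j$ take $u_k=\alpha_ju$ and $w_k=\alpha_j\sigma\pi_j$. Take $X_0=0$, and $u_k=w_k=0$ before the first stage.

The path $\mathbf d$ rises by $\varepsilon/L$ in each stage and ends at $\varepsilon$. In stage $j$,

$$\Gamma(d_k)+\tfrac12w_k^2\le H(\pi_j)+\tfrac12\sigma^2\pi_j^2=v_j\pi_j .$$

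Consequently

$$h\Big[\sum_k\Gamma(d_k)+\tfrac12\|w\|^2\Big]\le\frac\varepsilon L\sum_j\pi_j+O(h),$$

and the Riemann sum tends to $J_\Gamma(\varepsilon)$ as $L\to\infty$.

With $\Gamma=C$, Lemma 3 gives the bound $J_C$ in (13), on letting $h\to0$, then $\delta\to0$, then $L\to\infty$. The inequality $J_C\le2J_B$ follows from $C\le2B$ and the concavity of $H^{-1}$. With $\Gamma=B$, choose $\varepsilon=B^{-1}(H(\lambda))$ and $\langle c,\mathbf X\rangle=\lambda X_n/h$. Theorem 2 and (11) then give "$\ge$" in (12).

*2) Weights.* Put $r_j=B^{-1}(H(j\lambda/L))$ and choose $\nu_j\in\partial B(r_j)$. Then $\nu_j>0$ and

$$H(j\lambda/L)+\Lambda(\nu_j)=\nu_jr_j .$$

Now use stages of lengths $m_j=\lceil\lambda/(Lh\nu_j)\rceil$, filling a window $n_0\le k\le n$ of length $m=O(1/h)$. In stage $j$ take $\mu_k=\lambda/(Lhm_j)\le\nu_j$.

The sums $p_k=h\sum_{n_0\le l\le k}\mu_l$ increase from $p_{n_0-1}=0$ to $p_n=\lambda$. Since $H$ and $\Lambda$ are nondecreasing on $[0,\infty)$,

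$$U:=\sum_k\big[H(p_{k-1})+\Lambda(\mu_k)\big]\le\frac{\lambda}{Lh}\sum_jr_j+O(1). \tag{15}$$

Summation by parts gives

$$\frac\lambda hX_n-\sum_k\mu_kX_k=\sum_k\frac{p_{k-1}}h(X_k-X_{k-1}). \tag{16}$$

For either sign, the logarithm of the exponential moment of (16) is at most $\sum_kH(p_{k-1})$.

*3) The scheme.* Let $\lambda'=2\lambda+1$ and $\kappa=H(\lambda')+2$. Before time $n_0$, run (14) with $\gamma=\kappa h/\lambda'$, and call the resulting offset $b^\circ=b_{n_0}$. Set

$$\Upsilon=|X_{n_0}-b^\circ|+\sum_{n_0<k\le n}|X_k-X_{k-1}| .$$

By Lemma 4 and independence of the increments, there is a constant $M$ such that, for small $h$,

$$\mathbb E\,e^{\lambda'\Upsilon/h}\le4e^{2\kappa+\lambda'z/h}\big(2e^{H(\lambda')}\big)^m\le e^{M/h}.$$

In the window, apply (4)–(5) to $Y_k-b^\circ$ with this $M$, with $D=M$ and with the weights above. The estimate is $\hat X_n=b^\circ+\Pi_M[hT/\lambda]$.

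On $\{\Upsilon\le M\}$, the path $(X_k-b^\circ)$ lies in $\mathcal S(M,M)$ and the final projection cannot increase the error. Apply Theorem 1 conditionally on the signal and $b^\circ$, and then use (16) and $\sum_k\mu_k=\lambda/h$. This event contributes at most $2\exp(U+\delta m+O(\sqrt m))$ to $\mathbb E\,e^{\lambda|\hat X_n-X_n|/h}$.

On $\{\Upsilon>M\}$ the error is at most $2\Upsilon$. That event contributes at most $e^{-M/h}\,\mathbb E\,e^{\lambda'\Upsilon/h}\le1$.

Use (15), and let $h\to0$, then $\delta\to0$, then $L\to\infty$. This proves "$\le$" in (12). Markov's inequality with $\lambda=H^{-1}(B(\varepsilon))$, together with (11), gives the first inequality of (13). ∎

### C. One bit

Let $N=2$ and let $f$ be even. Define

$$\psi(x)=\tfrac12\log\frac{F(x)}{F(-x)},\qquad\rho(x)=\log\cosh\psi(x)=-\tfrac12\log\big[4F(x)F(-x)\big].$$

The function $\rho$ is even, vanishes only at 0, and is convex by A1. In (14), the conditional probability of the output $i=\pm1$ is

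$$F(ie_k)=\tfrac12\exp\big(i\psi(e_k)-\rho(e_k)\big). \tag{17}$$

One more assumption makes the two sides of (13) equal.

*Assumption (for binary quantization):*

**A2.** The density $f$ is even, and $\rho'/\psi$ is nonincreasing on $(0,\infty)$.

**Lemma 5.** *Under A1 and A2, with $N=2$, one has $B=C=\rho$. The Gaussian, Laplacian and logistic densities satisfy A2.*

*Proof.* By Lemma 1 and symmetry, it suffices to consider a threshold at 0 and two values $x_1=z-d$ and $x_2=z+d$, with $z\ge0$ and $d>0$. Put $y_j=\psi(x_j)$ and $y=sy_1+(1-s)y_2$. By (17),

$$-\log Z_s=s\log\cosh y_1+(1-s)\log\cosh y_2-\log\cosh y .$$

Call its maximum over $s$ $\chi(z)$. At the unique maximizer, $\tanh y$ is the average of $\tanh$ over $[y_1,y_2]$, so $y\ge\max(0,y_1)$. The envelope theorem gives

$$\chi'(z)=(1-s)(\tanh y_2-\tanh y)\psi'(x_2)-s(\tanh y-\tanh y_1)\psi'(x_1).$$

Let $\omega(t)=\sinh(t)/t$, with $\omega(0)=1$. Since $s=(y_2-y)/(y_2-y_1)$, the derivative $\chi'(z)$ has the sign of

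$$\frac{\omega(y_2-y)}{\omega(y-y_1)}\,\frac{\psi'(x_2)}{\cosh y_2}-\frac{\psi'(x_1)}{\cosh y_1}. \tag{18}$$

The first ratio is at most $\omega(y_2)/\omega(y_1)$. If $y_1\le0$, this follows from $y\ge0$. If $y_1>0$, the ratio is at most $\omega(y_2-y_1)\le\omega(y_2)/\omega(y_1)$, because $\log\omega$ is convex and vanishes at 0.

Now $\omega(\psi)\psi'/\cosh\psi=\rho'/\psi$, an even function extended to 0 by continuity. So (18) is at most

$$\frac{(\rho'/\psi)(x_2)-(\rho'/\psi)(x_1)}{\omega(y_1)},$$

which is nonpositive since $|x_1|\le x_2$. Hence $\chi$ is largest at $z=0$, where $s=1/2$ and $\chi(0)=\rho(d)$. This proves $B=C=\rho$.

A2 is invariant under scaling, so standard densities may be used. For the logistic density $\psi'$ is constant, and for the Laplacian density $\psi'=1/(2F)$ on $(0,\infty)$. In both cases $\rho'/\psi=\psi'\tanh(\psi)/\psi$ decreases.

For the Gaussian density, put $t=2F-1$ and $a=2\psi'=f/[F(1-F)]$. Then $t'=a(1-t^2)/2$, $a'=a(ta-x)$ and $\rho'=ta/2$. Differentiation gives

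$$\rho''/\psi'=\tfrac12a(1+t^2)-xt,\qquad(\rho''/\psi')'=-g,\quad\text{where }g=t-a'.$$

It will be shown that $g>0$ on $(0,\infty)$. With $v=f/F$, one has $a(x)=v(x)+v(-x)$ and $v'=-v(v+x)$. Also $v'>-1$, since $1+v'(x)$ is the variance of a Gaussian truncated to $(-\infty,x)$. Thus $a'(x)<1-xf(x)$ for $x>0$. Using $F(-x)<f(x)/x$, this gives $g(x)>xf(x)-2F(-x)>0$ for $x\ge\sqrt2$.

At a positive zero of $g$, one would have $a-1/a=x/t>\sqrt{\pi/2}>2/\sqrt3$, and so $a^2>3$. At such a point,

$$g'=t'(3-a^2)-t^2/a<0 .$$

This is impossible at the largest zero, so there is no positive zero. Hence $\rho''/\psi'$ is strictly decreasing on $(0,\infty)$, and so is its weighted average $\rho'/\psi=\int_0^x\rho''\big/\int_0^x\psi'$. ∎

The scheme of Theorem 4 is designed for one target time. With one bit this restriction can be removed. Recursion (14) is the up-and-down design of [20], and averaging its levels goes back to [21]. The averaged sign recursion was shown in [4] to have optimal asymptotic MSE.

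**Theorem 5.** *Assume A1, let $f$ be even, and use the delta modulator (14).*

*(a) For a constant signal, take $\gamma=n^{-1/2}$ and $\hat X_n=\frac1n\sum_{k\le n}b_k$. For every $\varepsilon>0$, uniformly in $|X_0|\le A$,*

$$\mathbb P(|\hat X_n-X_n|\ge\varepsilon)\le\exp\big(-n\rho(\varepsilon)+O(\sqrt n)\big).$$

*(b) For $u+\sigma>0$, take $\gamma=\sqrt h$. For all $\varepsilon,\alpha>0$ and all small $h$, there is an estimator, given by a fixed function of the last $m=O(1/h)$ offsets, such that*

$$\mathbb P(|\hat X_n-X_n|\ge\varepsilon)\le\exp\big(-(J_\rho(\varepsilon)-\alpha)/h\big)$$

*for all $n\ge m$ and all admissible $X_0$ and $(u_k)$.*

*If A2 also holds, then $\rho(\varepsilon)$ for $\varepsilon\le A$, and $J_\rho(\varepsilon)$ for $nh\to\infty$, are the optimal exponents over all one-bit schemes.*

*Proof.* The last assertion follows from Theorems 3 and 4 and Lemma 5.

*(a)* Let $x$ be the constant and $x'=x-\varepsilon+\psi(\varepsilon)/\psi'(\varepsilon)$. The logarithm of (17) is concave in $e_k$, and its tangent at $\varepsilon$ gives

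$$\log[2F(i_ke_k)]\le-\rho(\varepsilon)-\rho'(\varepsilon)(e_k-\varepsilon)+\psi'(\varepsilon)\,i_k(x'-b_k).$$

Expanding $(x'-b_{k+1})^2$ and summing gives $\sum_ki_k(x'-b_k)\le x'^2/(2\gamma)+n\gamma/2=O(\sqrt n)$.

If $x-\hat X_n\ge\varepsilon$, then $\sum_k(e_k-\varepsilon)\ge0$. Each such output sequence therefore has probability at most $2^{-n}\exp(-n\rho(\varepsilon)+O(\sqrt n))$, and there are at most $2^n$ of them. The other tail is symmetric.

*(b)* Write $J=J_\rho(\varepsilon)$ and $\lambda=H^{-1}(\rho(\varepsilon))$. Construct the window and the weights as in step 2 of the proof of Theorem 4, with $\rho$ and its Legendre transform in place of $B$ and $\Lambda$. By (11) and (15), $L$ can be fixed so that $hU\le\lambda\varepsilon-J+\alpha/3$ for small $h$. The product $mh$ then tends to a positive limit.

Let $b^\circ$ be a median of the offsets in the window. With constants $M_0$ and $D$ chosen below and $M=M_0+D$, set

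$$\tilde b_k=b^\circ+\Pi_M[b_k-b^\circ],\qquad\hat X_n=\frac h\lambda\sum_{k=n_0}^n\mu_k\tilde b_k .$$

Let $\tilde\psi=\psi\circ\Pi_{2M}$ and $\tilde\rho=\rho\circ\Pi_{2M}$. Given the signal and the past outputs, (17) gives

$$\mathbb E\exp(-i_k\tilde\psi(e_k))=\frac{\cosh(\psi(e_k)-\tilde\psi(e_k))}{\cosh\psi(e_k)}\le\exp(-\tilde\rho(e_k)). \tag{19}$$

The inequality holds because $\psi-\tilde\psi$ and $\tilde\psi$ have the same sign.

The function $\Phi(x)=\int_0^x\tilde\psi$ is nonnegative and $\psi(2M)$-Lipschitz, and it has a Lipschitz derivative. Hence $\Phi(e_k-\gamma i_k)\le\Phi(e_k)-\gamma i_k\tilde\psi(e_k)+O(\gamma^2)$. Summing over the window,

$$\sum_ki_k\tilde\psi(e_k)\le\frac{\psi(2M)}\gamma\Big(|e_{n_0}|+\sum_{n_0<k\le n}|X_k-X_{k-1}|\Big)+O(\gamma m).$$

Let $\mathcal G_0$ be the event that $|e_{n_0}|\le\delta/\sqrt h$ and that the variation of the signal in the window is at most $D$. The last bound and (19) give

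$$\mathbb E\Big[\mathbf 1_{\mathcal G_0}\exp\sum_k\tilde\rho(e_k)\,\Big|\,\mathbf X\Big]\le\exp\big(\delta\psi(2M)/h+O(h^{-1/2})\big). \tag{20}$$

Let $\mathcal G$ be the part of $\mathcal G_0$ on which fewer than $m/2$ indices have $|e_k|>M_0$. The constants are now chosen in order.

1. The variation exceeds $D$ with probability at most $e^{-D/h}(2e^{H(1)})^m$. Choose $D$ so that this is at most $e^{-J/h}$.
2. Choose $M_0$ with $mh\,\rho(M_0)/2\ge J+\alpha$ for small $h$, and then $\delta$ with $\delta\psi(2M)\le\alpha/3$. By (20) and Markov's inequality, $\mathbb P(\mathcal G_0\setminus\mathcal G)\le e^{-J/h}$ for small $h$.
3. Apply Lemma 4 with $\kappa>\max(3,J/\delta)$. For small $h$ it gives $\mathbb P(|e_{n_0}|>\delta/\sqrt h)\le e^{-J/h}$.

Thus $\mathbb P(\mathcal G^c)\le3e^{-J/h}$, uniformly in $n$.

On $\mathcal G$, more than half of the offsets are within $M$ of any given $X_k$ in the window, so $|X_k-b^\circ|\le M$. It follows that $|X_k-\tilde b_k|\le\min(|e_k|,2M)$, and therefore

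$$\mu_k|X_k-\tilde b_k|\le\Lambda(\mu_k)+\tilde\rho(e_k).$$

Together with (16) and (20), this gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{\pm\lambda(X_n-\hat X_n)/h}\big]\le\exp\big(U+\alpha/(3h)+O(h^{-1/2})\big).$$

Markov's inequality and the bound on $U$ complete the proof. ∎

### D. Performance loss

Under A1 and A2, the optimal one-bit exponent for a Wiener process without drift is

$$J_\rho(\varepsilon)=\frac1\sigma\int_0^\varepsilon\sqrt{-\log[4F(r)F(-r)]}\,dr .$$

As $r\to0$, $\rho(r)\sim I_qr^2/2$ with $I_q=4f(0)^2$. For small $\varepsilon$, $J_\rho(\varepsilon)/h$ is therefore the tail exponent of a Gaussian variable of variance $\sigma_w/\sqrt{I_q}$, which is the MSE found in [1]. For $\sigma=0$ one finds $J_\rho(\varepsilon)\sim I_q\varepsilon^3/(6u)$, in agreement with the factor $I_q^{-2/3}$ found there for drift.

At larger tolerances the Fisher information no longer describes the loss. With continuous measurements of a constant, the optimal exponent is $\varepsilon^2/2$ for standard Gaussian noise and $\varepsilon-\log(1+\varepsilon)$ for standard Laplacian noise [12]. The ratio of $\rho(\varepsilon)$ to these values has the following limits.

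| Noise | $\varepsilon\to0$ | $\varepsilon\to\infty$ |
|---|---|---|
| Gaussian | $2/\pi$ | $1/2$ |
| Laplacian | $1$ | $1/2$ |

One bit keeps all the Fisher information of Laplacian noise, as observed in [1], yet it keeps only half of the exponent for large errors.

The last result shows that, for threshold quantizers, both repeated feedback and a condition on the noise are needed. Part (b) uses Berlekamp's three-message argument [10].

**Proposition 1.** *Consider a constant signal, $A\ge2\varepsilon$, and one-bit threshold quantizers.*

*(a) Let the noise be Gaussian. Suppose the samples form $r$ batches of predetermined sizes, and the thresholds in each batch depend only on earlier batches. Then the exponent is at most $C(\varepsilon)-\Delta$, where $\Delta>0$ depends only on $f$, $\varepsilon$ and $r$.*

*(b) For Student's-t noise, every such scheme, with unrestricted feedback, has exponent at most $(2/3+o(1))\rho(\varepsilon)$ as $\varepsilon\to\infty$, whereas $C(\varepsilon)\ge\rho(\varepsilon)$.*

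*Proof.* *(a)* Fix $0<\alpha<1/2$. Let $j$ be the first batch of size $n_j\ge\alpha^{r+1-j}n$, which exists because $\sum_{l\ge1}\alpha^l<1$. The earlier batches contain at most $2\alpha n_j$ samples. The event that all their outputs equal $\operatorname{sign}(-b_k)$ has probability at least $F(-2\varepsilon)^{2\alpha n_j}$ for every $|x|\le2\varepsilon$.

Given this event, the thresholds of batch $j$ are fixed. For one of the two points $z=\pm\varepsilon$, at least half of them are at distance at least $\varepsilon$ from $z$. In the Gaussian case, the function $\chi$ in the proof of Lemma 5 is strictly decreasing. These thresholds therefore have Chernoff information at most $C(\varepsilon)-c_0$ between $z-\varepsilon$ and $z+\varepsilon$, with $c_0=\chi(0)-\chi(\varepsilon)>0$.

Apply Lemma 3, translated by $z$, to the samples from batch $j$ on. The negative logarithm of the worst outage probability is at most

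$$nC(\varepsilon)-\tfrac12c_0n_j-2\alpha n_j\log F(-2\varepsilon)+o(n).$$

Choose $\alpha$ with $-2\alpha\log F(-2\varepsilon)\le c_0/4$. The claim follows with $\Delta=c_0\alpha^r/4$.

*(b)* For $x\in\{-2\varepsilon,0,2\varepsilon\}$, call an output false for $x$ if it differs from $\operatorname{sign}(x-b_k)$, and true otherwise. Let $t=\lceil n/3\rceil$. Choose outputs that are true for 0 until both outer values have at least $t$ false outputs. This takes at least $2t$ steps, since each output is false for at most one of them. From then on, choose outputs that are true for an outer value having exactly $t$ false outputs.

Whether or not the switch occurs, two of the three values end with at most $t$ false outputs. Each true output has probability at least $1/2$, and each false one at least $F(-4\varepsilon)$. The estimate is in outage for one of these two values, so the worst outage probability is at least $2^{-n}F(-4\varepsilon)^t$.

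With $\beta$ degrees of freedom, $F(-x)$ is of order $x^{-\beta}$. The exponent is thus at most $(\beta/3+o(1))\log\varepsilon$, while $\rho(\varepsilon)\sim(\beta/2)\log\varepsilon$. The centered threshold gives $C(\varepsilon)\ge\rho(\varepsilon)$. ∎

## VI. Conclusions

Large estimation errors were studied for arbitrary adaptive $N$-level quantizers in positive log-concave noise. For a bounded constant, the optimal exponent equals that of the best quantized test between two known values. For a slow Wiener process with bounded drift, the growth rate of the optimal exponential moment at a prescribed time is a single integral of the inverse of the best Bhattacharyya distance. In both cases threshold quantizers driven by simple recursions suffice.

For one bit under A2, the error exponent is exact in all three models and is approached by delta modulation. For a constant in Gaussian noise, a fixed number of threshold batches cannot attain it, although one round of adaptation attains the optimal asymptotic MSE.

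Three questions remain open. The first is the exact outage exponent for tracking when $B\ne C$. The second is whether one scheme with more than two levels can attain (12) at all times. The third is the exact exponent for heavy-tailed noise, where the two-point value can be out of reach of threshold quantizers.
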